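\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathcal E}
\newcommand{\C}{\mathcal C}
\newcommand{\ii}{\mathrm i}

\title{The shape of a positivity window: which sets of time steps keep a rational map nonnegative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Itkin and Kazbek \cite{IK} proved that a rational map $r(\gamma L)$ of a conservative, eventually exponentially positive generator is positive at all large steps $\gamma$ when $0\le r(\infty)<1$. They locate the threshold by bisection. We ask what the whole set of nonnegative steps can be. Among consistent A-acceptable maps, only the $\theta$-methods with $\theta\ge1$ have the property that, for every such generator, nonnegativity at one step persists at all larger steps. The Crank--Nicolson set is always an interval. For each L-acceptable map of order at least two, every finite union of closed intervals that contains a half-line is exactly the positivity set of some symmetric generator. For the exponential the only further restriction is closure under addition, up to an arbitrarily small enlargement of the set. On tridiagonal Markov generators the Pad\'e$(0,2)$ set is a half-line, whose endpoint we determine exactly from the eigenvalues. On pentadiagonal Markov generators it can be disconnected.
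\end{abstract}

\section{Introduction}

A conservative discretization of the Fokker--Planck equation is a linear system $\dot{\bm p}=L\bm p$ with $\bm1^\top L=0$. A one-step method with stability function $r$ advances it by the matrix $r(\gamma L)$, and it maps densities to densities precisely when this matrix is entrywise nonnegative. The Diagonal Frog schemes \cite{It1,IK} use generators that may have negative off-diagonal entries but whose exponential is positive at large times. For these, \cite{IK} proves that $r(\gamma L)>0$ at all large steps if $0\le r(\infty)<1$, and selects the Pad\'e$(0,2)$ map on that ground. The resulting thresholds are also used in \cite{It2} to decide when a flux limiter can be switched off.

The thresholds in \cite{IK} are computed by bisection on the smallest entry. Bisection is reliable if the good steps are separated from the bad ones by a single point, and the large-step criterion does not say that they are. The purpose of this paper is to find out which sets occur as
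\begin{equation}\label{eq:W}
W_r(L)=\{\gamma>0:\ r(\gamma L)\ge0\}.
\end{equation}
The answer comes from three observations.

\subsection{Observation $\mathcal A$}

The first concerns the dependence on the step. Near $z=0$ one can write $zr'(z)$ as a power series in $r(z)-1$, and this series governs how $r(\gamma L)$ changes with $\gamma$. If nonnegativity is to survive an increase of the step, none of its coefficients can be negative. For an A-acceptable rational function this forces the series to be quadratic and $r$ to have degree one.

\subsection{Earlier work on sets of positive steps}

\paragraph{Small steps.} Bolley and Crouzeix \cite{BC} showed that positivity at all steps, on all M-matrix problems, amounts to absolute monotonicity of $r$ on $(-\infty,0]$, and that this limits the order to one. The radius of absolute monotonicity gives an initial interval of good steps for a whole class of matrices, see \cite{LK}. Functions that preserve entrywise nonnegativity on classes of matrices are studied in \cite{MW,BH}. From this literature we borrow the device of isolating one Taylor coefficient in a far entry of a sparse test matrix.

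\paragraph{Large steps.} Eventual positivity of semigroups and resolvents is characterized spectrally in \cite{NT,DGK}. It is well known that positivity of a resolvent propagates towards the spectral bound, see for instance \cite{DGK}. This is the backward Euler case of Theorem~\ref{thm:one}. Positivity of time stepping for finite element heat equations is analysed in \cite{STW,CHT}, and \cite{STW} already treats the $\theta$-method and Pad\'e$(0,2)$ in one dimension.

\paragraph{Intermediate steps.} The mere existence of a gap is not new. The real powers of a tridiagonal doubly nonnegative matrix can have negative entries between consecutive integers \cite{JLW}. A gap also appears whenever a method is positive at small and at large steps without being positive at all of them. We know of no earlier result that identifies the maps free of gaps, or the sets that can occur.

\subsection{Observation $\mathcal B$}

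The second observation turns one failure of positivity into arbitrary ones. Deform a generator that is good at every step into one that is not. At the transition some entry touches zero, and a dimension count shows that generically this happens at a single step. Just past the transition there is one arbitrarily narrow range of bad steps. Rescaled copies of that generator can be coupled so that their bad ranges add up to a prescribed set.

\subsection{Observation $\mathcal C$}

The third is specific to Pad\'e$(0,2)$, which is a multiple of the imaginary part of one complex resolvent. The sign of an entry is therefore decided by a phase. Along a tridiagonal matrix this phase increases in small increments, so all entries are controlled by the total phase, which depends only on the spectrum.

\bigskip
The main results are the following. They concern consistent A-acceptable maps and the generators of \cite{IK}. First, the positivity set is closed upwards for every generator if and only if $r$ is a $\theta$-method with $\theta\ge1$, and the Crank--Nicolson set is always an interval (Theorems~\ref{thm:one} and~\ref{thm:rigid}).

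Second, for each L-acceptable map of order at least two we determine all positivity sets. They are exactly the finite unions of closed intervals that contain a half-line, and symmetric generators suffice to produce them (Theorem~\ref{thm:univ}). This is the central result.

Third, the positivity sets of the exponential are closed under addition, and every set of the above form that is closed under addition can be approximated by them (Theorem~\ref{thm:exp}).

Fourth, we give a necessary and sufficient scalar condition for nonnegativity of Pad\'e$(0,2)$ on tridiagonal Markov generators (Theorem~\ref{thm:tri}).

One limitation should be kept in mind. The generators in Theorems~\ref{thm:univ} and~\ref{thm:exp} are constructed for the purpose and are dense. We do not claim that the second-order upwind matrices tabulated in \cite{IK} have gaps.

Section~\ref{sec:setting} fixes the setting, Section~\ref{sec:general} treats general generators, Section~\ref{sec:banded} treats banded ones, and Section~\ref{sec:end} concludes. The proofs are in the appendix.

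\section{Generators and maps: a summary}\label{sec:setting}

Inequalities between matrices are entrywise.

\paragraph{Generators.} Let $\E$ be the class of real square matrices $L$, of any size $n\ge2$, such that $\bm1^\top L=0$, the eigenvalue $0$ is simple with a positive eigenvector $\bm p^\infty$, and all other eigenvalues have negative real part. Normalizing $\bm1^\top\bm p^\infty=1$, we have $e^{tL}\to\bm p^\infty\bm1^\top>0$. This is the class used in \cite{IK}. A \emph{Markov generator} has zero column sums and nonnegative off-diagonal entries. A symmetric matrix with zero column sums belongs to $\E$ if it is negative definite on $\bm1^\perp$. Its stationary projector is then $\Pi_n=\bm1\bm1^\top/n$.

\paragraph{Maps.} Throughout, $r$ is a real rational function that is consistent, $r(z)=1+z+O(z^2)$, and A-acceptable, $|r(z)|\le1$ for $\operatorname{Re}z\le0$. By the maximum principle $|r(z)|<1$ for $\operatorname{Re}z<0$. Its degree is its number of poles, counted with multiplicity. It is \emph{L-acceptable} if also $r(\infty)=0$, and \emph{absolutely monotone} if $r^{(k)}(x)\ge0$ for all $k\ge0$ and $x\le0$. The maps of degree one are the $\theta$-methods
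\[
r_\theta(z)=\frac{1+(1-\theta)z}{1-\theta z},\qquad\theta\ge\tfrac12 .
\]
We import two facts from \cite{BC}. An absolutely monotone map is nonnegative on every Markov generator at every step, and a map of order at least two is not absolutely monotone.

\paragraph{Patterns.} A \emph{pattern} is a subset of $(0,\infty)$ that is a finite union of intervals, is closed in $(0,\infty)$, and contains a half-line. Single points count as intervals. Its complement consists of finitely many bounded open intervals, its \emph{gaps}. The entries of $r(\gamma L)$ are rational in $\gamma$. By the criterion of \cite{IK} they are positive for large $\gamma$ if $L\in\E$ and $0\le r(\infty)<1$. In that case $W_r(L)$ is a pattern.

\section{Positivity sets of general generators}\label{sec:general}

\subsection{Maps without gaps}

\begin{theorem}[Windows of degree one]\label{thm:one}
Let $L\in\E$.
\begin{enumerate}
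\item[(a)] If $\theta\ge1$, then $W_{r_\theta}(L)$ is $(0,\infty)$ or a half-line $[\gamma_r,\infty)$.
\item[(b)] The Crank--Nicolson set $W_{r_{1/2}}(L)$ is an interval, possibly empty.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:one}.\end{proof}

The Cayley theorem of \cite{IK} confines the Crank--Nicolson set between two endpoints, and part (b) adds that the set is connected. Part (a) has a converse.

\begin{theorem}[Rigidity]\label{thm:rigid}
Suppose that, for every symmetric $L\in\E$, $r(L)\ge0$ implies $r(\gamma L)\ge0$ for all $\gamma\ge1$. Then $r=r_\theta$ with $\theta\ge1$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rigid}.\end{proof}

\begin{remark}[Degree and order]
The obstruction is the degree of the map, and it is present at first order. Two backward Euler half-steps, $r(z)=(1-z/2)^{-2}$, are unconditionally positive on Markov generators. On $\E$ they can lose nonnegativity when the step is increased.
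\end{remark}

\subsection{Maps that realize every pattern}

\begin{theorem}[Realization of patterns]\label{thm:univ}
Let $r$ be L-acceptable.
\begin{enumerate}
\item[(a)] Suppose that $r$ is not absolutely monotone, as is the case when its order is at least two. Then a set $S$ equals $W_r(L)$ for some $L\in\E$ if and only if $S$ is a pattern. The generator can be chosen symmetric. If $\inf S=0$, it can be chosen symmetric with positive off-diagonal entries.
\item[(b)] Suppose that $r$ is absolutely monotone and has degree at least two. Then there is $K>1$, depending only on $r$, such that every pattern $S$ with $s=\inf S>0$ and $[Ks,\infty)\subset S$ equals $W_r(L)$ for a symmetric $L\in\E$. The only positivity set with infimum $0$ is $(0,\infty)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:univ}.\end{proof}

Part (a) covers Pad\'e$(0,2)$, TR-BDF2, and the Radau IIA and Lobatto IIIC methods with at least two stages. For example, each of these is nonnegative on some symmetric generator exactly at the steps $\{1\}\cup[2,3]\cup[10^6,\infty)$. Backward Euler is the only L-acceptable map not covered by (a) or (b). It is therefore the only one whose positivity sets have a bounded number of components.

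\subsection{The exponential}

Define $W_{\exp}(L)$ by \eqref{eq:W} with $r(z)=e^z$. The exponential has the same large-step limit as an L-acceptable map, but the semigroup law constrains its positivity sets.

\begin{theorem}[Additive patterns]\label{thm:exp}
For $L\in\E$, the set $W_{\exp}(L)$ is a pattern closed under addition. Conversely, if $S$ is a pattern closed under addition and $\eta>0$, there is $L\in\E$ with
\[
S\subset W_{\exp}(L)\subset\{t>0:\ \operatorname{dist}(t,S)<\eta\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:exp}.\end{proof}

\begin{corollary}[What finitely many tests imply]
Let $A$ and $A'$ be disjoint finite subsets of $(0,\infty)$.
\begin{enumerate}
\item[(a)] If $r$ is L-acceptable of order at least two, there is a symmetric Markov generator $L\in\E$ with $A\subset W_r(L)$ and $A'\cap W_r(L)=\emptyset$.
\item[(b)] There is $L\in\E$ with $A\subset W_{\exp}(L)$ and $A'\cap W_{\exp}(L)=\emptyset$ if and only if no element of $A'$ is a sum of elements of $A$, repetitions allowed.
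\end{enumerate}
\end{corollary}
\begin{proof}
For (a), apply Theorem~\ref{thm:univ} to the complement of small open intervals around the points of $A'$. In (b) the condition is necessary by additivity. For sufficiency, apply Theorem~\ref{thm:exp} with small $\eta$ to the set of sums of elements of $A$ together with a half-line lying beyond $A'$.
\end{proof}

Thus, for a general generator, the outcomes of finitely many sign tests of the Pad\'e$(0,2)$ factor imply nothing about its sign at any other step.

\section{The Pad\'e$(0,2)$ factor on banded generators}\label{sec:banded}

Write $r_{02}(z)=(1-z+z^2/2)^{-1}$. An irreducible tridiagonal Markov generator, such as the M-matrix variant of the directional operator in \cite{IK}, is diagonally similar to a symmetric matrix. Its spectrum is therefore real.

\begin{theorem}[Exact tridiagonal threshold]\label{thm:tri}
Let $L$ be an irreducible tridiagonal Markov generator with eigenvalues $0,-\lambda_1,\dots,-\lambda_{n-1}$. Then $r_{02}(\gamma L)\ge0$ if and only if
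\begin{equation}\label{eq:phase}
\sum_{j=1}^{n-1}\arctan\frac1{1+\gamma\lambda_j}\le\frac{3\pi}4 .
\end{equation}
Hence the positivity set is $(0,\infty)$ for $n\le4$. For $n\ge5$ it is $[\gamma_r,\infty)$, where $\gamma_r$ is the unique step giving equality in \eqref{eq:phase}.
\end{theorem}
\begin{proof}See Appendix~\ref{app:tri}.\end{proof}

\begin{remark}[Comparison with the a priori bound]
The bound for $\gamma_r$ in \cite{IK} involves the smallest stationary mass and an eigenvector condition number. Neither enters \eqref{eq:phase}. From $\arctan x\le x$ we obtain $\gamma_r<\frac4{3\pi}\sum_j\lambda_j^{-1}$.
\end{remark}

One more band is enough to create a gap. Let $D$ be the zero-flux second-difference matrix on $80$ nodes with unit off-diagonal entries, and attach to each node a trap with release rate $\delta$:
\begin{equation}\label{eq:trap}
L_\delta=\begin{pmatrix}D-\I&\delta\I\\ \I&-\delta\I\end{pmatrix}.
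\end{equation}
This Markov generator belongs to $\E$. It is pentadiagonal when each trap is listed directly after its node.

\begin{proposition}[Diffusion with trapping]\label{prop:trap}
For all sufficiently small $\delta>0$, the step $\delta^{-1/2}$ belongs to $W_{r_{02}}(L_\delta)$ and the larger step $\delta^{-1}$ does not.
\end{proposition}
\begin{proof}See Appendix~\ref{app:trap}.\end{proof}

\begin{remark}[Jump generators]
The Merton and Kou matrices $J$ of \cite{IK} have positive off-diagonal entries, so $r_{02}(\gamma J)=\I+\gamma J+O(\gamma^2)$ is positive at small steps. The negative entries reported there thus lie in a gap, and there is a second window of good steps below them.
\end{remark}

Table~\ref{tab:maps} collects the conclusions for the four maps compared in \cite{IK}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Map}&\textbf{Positivity sets on $\E$}\\ \hline
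Backward Euler&half-lines\\ \hline
Crank--Nicolson&intervals\\ \hline
Pad\'e$(0,2)$&all patterns; half-lines on tridiagonal Markov generators\\ \hline
Exponential&additive patterns, each attained up to any tolerance\\ \hline
\end{tabular}
\caption{The shapes of the positivity sets.}\label{tab:maps}
\end{table}

\section{Discussion and Conclusions}\label{sec:end}

For L-acceptable maps of order at least two, the large-step criterion of \cite{IK} cannot be supplemented by any further general statement about the set of good steps. Every set compatible with the criterion and with rationality occurs. Non-normality and small stationary masses are not the cause, since the examples are symmetric and have a uniform stationary density.

Bisection is justified on all of $\E$ for backward Euler, and for Crank--Nicolson once one good step is known. For Pad\'e$(0,2)$ on a tridiagonal Markov generator it can be replaced by the scalar condition \eqref{eq:phase}. Without such structure, a threshold must be certified by more than sampled signs, for instance by isolating the real zeros of the entries.

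Several questions remain open. We have not classified the positivity sets when $r(\infty)\ne0$, nor those outside the range given in Theorem~\ref{thm:univ}(b). We do not know whether Theorem~\ref{thm:exp} holds with equality of sets. Nor do we know whether the Pad\'e$(0,2)$ set of the second-order upwind operator is always a half-line.

\begin{thebibliography}{99}
\bibitem{BH} G. Bharali and O. Holtz, Functions preserving nonnegativity of matrices, \emph{SIAM J. Matrix Anal. Appl.} 30 (2008).
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{BC} C. Bolley and M. Crouzeix, Conservation de la positivit\'e lors de la discr\'etisation des probl\`emes d'\'evolution paraboliques, \emph{RAIRO Anal. Num\'er.} 12 (1978), 237--245.
\bibitem{CHT} P. Chatzipantelidis, Z. Horv\'ath and V. Thom\'ee, On preservation of positivity in some finite element methods for the heat equation, \emph{Comput. Methods Appl. Math.} 15 (2015).
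\bibitem{DGK} D. Daners, J. Gl\"uck and J. B. Kennedy, Eventually positive semigroups of linear operators, \emph{J. Math. Anal. Appl.} 433 (2016).
\bibitem{It1} A. Itkin, Diagonal Frog: High-order positivity-preserving FD schemes for anisotropic Fokker--Planck equations, arXiv:2606.23980.
\bibitem{It2} A. Itkin, Flux-Corrected Diagonal Frog: second order and positivity at all time steps, arXiv:2607.20415.
\bibitem{IK} A. Itkin and R. Kazbek, Diagonal Frog meets ADI: trading matrix exponentials for rational maps in the Fokker--Planck equation, arXiv:2608.22703.
\bibitem{JLW} C. R. Johnson, B. Lins and O. Walch, The critical exponent for continuous conventional powers of doubly nonnegative matrices, \emph{Linear Algebra Appl.} 435 (2011).
\bibitem{LK} L. L\'oczi and D. I. Ketcheson, Rational functions with maximal radius of absolute monotonicity, arXiv:1303.6651.
\bibitem{MW} C. A. Micchelli and R. A. Willoughby, On functions which preserve the class of Stieltjes matrices, \emph{Linear Algebra Appl.} 23 (1979).
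\bibitem{NT} D. Noutsos and M. J. Tsatsomeros, Reachability and holdability of nonnegative states, \emph{SIAM J. Matrix Anal. Appl.} 30 (2008).
\bibitem{STW} A. H. Schatz, V. Thom\'ee and L. B. Wahlbin, On positivity and maximum-norm contractivity in time stepping methods for parabolic equations, \emph{Comput. Methods Appl. Math.} 10 (2010), 421--443.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Proofs}

Two of the proofs use matrices indexed by the group $\mathbb Z_2^p$. Put $n=2^p$ and $m=n-1$. A translation-invariant matrix $B$ on this group is symmetric, and its eigenvectors are the characters $\chi$, which take the values $\pm1$. Let $\C_p\subset\E$ be the set of such matrices with eigenvalue $0$ on the trivial character and $\lambda_\chi<0$ on the others. We identify $\C_p$ with $(-\infty,0)^m$. The entry of $r(\gamma B)$ in position $(y+x,y)$ is
\begin{equation}\label{eq:entry}
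f_x(\gamma,\lambda)=\frac1n\Bigl(1+\sum_{\chi\ne1}\chi(x)\,r(\gamma\lambda_\chi)\Bigr).
\end{equation}
For $0\le k\le p$ let $\Delta_k=\sum_{i\le k}(T_i-\I)$, where $T_i$ flips coordinate $i$. Suppose two vertices differ in exactly $j$ coordinates, all among the first $k$. Then the corresponding entry of $\Delta_k^l$ is $0$ for $l<j$ and $j!$ for $l=j$.

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

Let $R_t=(\I-tL)^{-1}$. Then
\[
r_\theta(\gamma L)=\theta^{-1}\bigl(R_{\theta\gamma}-(1-\theta)\I\bigr),\qquad t\,\partial_tR_t=R_t^2-R_t .
\]
Suppose that $R_t$ has nonnegative off-diagonal entries. Then $Y=(R_t-\I)/t=LR_t$ is a Markov generator, so $(\I-sY)^{-1}\ge0$ for $s>0$. The identity
\[
\frac{R_{t+s}-\I}{t+s}=Y(\I-sY)^{-1}=\frac{(\I-sY)^{-1}-\I}{s}
\]
shows that the off-diagonal entries remain nonnegative at all later $t$. It remains to examine the diagonal.

(a) On this range of $t$, a diagonal entry $\rho$ of $R_t$ satisfies $t\rho'\ge\rho^2-\rho$. It is therefore increasing whenever it is negative. Since $1-\theta\le0$, the inequality $\rho\ge1-\theta$ persists once it holds. Thus the positivity set is closed upwards. It is a pattern because $r_\theta(\infty)=1-1/\theta\in[0,1)$.

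(b) Put $C_t=2R_t-\I=r_{1/2}(2tL)$, so that $t\,\partial_tC_t=(C_t^2-\I)/2$. Suppose there is an interval of bad values of $t$ between two good ones. Take it maximal and let $t_*$ be its right endpoint. Then $C=C_{t_*}$ is column-stochastic. Some diagonal entry, say the $i$th, is negative just before $t_*$ and zero at $t_*$. Its derivative at $t_*$ is nonnegative, so $(C^2)_{ii}\ge1$, and hence $C^2\bm e_i=\bm e_i$. But all eigenvalues of $C$ other than the simple eigenvalue $1$ lie in the open unit disc. Therefore $C^{2k}\bm e_i\to\bm p^\infty>0$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

If $r=r_\theta$ with $\theta<1$, take $L=\Pi_n-\I$. Small steps are good, while the diagonal of $r(\gamma L)$ tends to $\frac1n+(1-\frac1n)r(\infty)$, which is negative for large $n$. A multiple of $L$ violates the hypothesis.

Now let $r$ have degree at least two. Since $r'(0)=1$, the function $r-1$ has a local inverse $\varphi$ at $0$, and near $z=0$
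\[
zr'(z)=v\bigl(r(z)-1\bigr),\qquad v(w)=w+\sum_{k\ge2}v_kw^k .
\]

\emph{Some $v_k$ is negative.} Assume the contrary. Let $z_1\in(0,\infty]$ be the first positive pole of $r$ or zero of $r'$, with $z_1=\infty$ if there is none. Then $r-1$ maps $[0,z_1)$ increasingly onto an interval $[0,w_1)$, along which $v$ continues analytically. By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence is singular at that radius. Hence the series of $v$ converges on $[0,w_1)$, and
\[
zr'(z)\ge r(z)-1\qquad(0\le z<z_1).
\]
The right-hand side is positive and increasing. This excludes $r'(z_1)=0$. It also excludes $z_1=\infty$, because $zr'(z)\to0$ at infinity. So $z_1$ is a pole, of order $l\ge1$ say. Then $w_1=\infty$ and $v(w)=O(w^{1+1/l})$ as $w\to+\infty$. As the coefficients are nonnegative, $v(w)=w+v_2w^2$. For $w=r(z)-1$ the equation $zw'=w+v_2w^2$ gives $(z/w)'=-v_2$. Thus $w=z/(1-v_2z)$ and $r$ has degree one, a contradiction.

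\emph{The generator.} Fix $k\ge2$ with $v_k<0$ and any $p\ge k$. For small $\tau>0$ let $L=\varphi(\tau\Delta_p)\in\C_p$. Then $r(L)=\I+\tau\Delta_p\ge0$ and
\[
\partial_\gamma r(\gamma L)\big|_{\gamma=1}=v(\tau\Delta_p).
\]
For two vertices differing in $k$ coordinates, the entry of $r(L)$ is zero and the entry of this derivative is $k!\,v_k\tau^k+O(\tau^{k+1})<0$. So $r(\gamma L)$ has a negative entry for $\gamma$ slightly larger than $1$. \qed

\subsection{Proof of Theorem~\ref{thm:univ}}\label{app:univ}

Every positivity set is a pattern by Section~\ref{sec:setting}. If $\inf W_r(L)=0$, then $L=\lim_{\gamma\to0}(r(\gamma L)-\I)/\gamma$ is a Markov generator, which gives the last sentence of (b). It remains to construct the generators.

Call $Q\in\C_p$ \emph{safe} if its off-diagonal entries are positive and $r(\gamma Q)>0$ for all $\gamma>0$. Call $B\in\C_p$ \emph{regular} if its off-diagonal entries are nonzero and all zeros $\gamma>0$ of all entries of $r(\gamma B)$ are simple. Each entry is rational in $\gamma$ and tends to $1/n$, so it has finitely many zeros.

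\begin{lemma}[Coupling]\label{lem:couple}
Let $Q$ be safe, of size $q$, and let $g(\gamma)$ be the common diagonal entry of $r(\gamma Q)$. For $B\in\C_p$ put
\[
F_\varepsilon(\gamma;B)=r(\gamma B)-\bigl(1-g(\varepsilon\gamma)\bigr)\Pi_n .
\]
\begin{enumerate}
\item[(i)] For $B_1,\dots,B_q\in\C_p$ and $\varepsilon>0$, the matrix
\begin{equation}\label{eq:couple}
L=B_1\oplus\dots\oplus B_q+\varepsilon\,Q\otimes\Pi_n
\end{equation}
is symmetric and belongs to $\E$. The off-diagonal blocks of $r(\gamma L)$ are positive, and its diagonal blocks are $F_\varepsilon(\gamma;B_i)$.
\item[(ii)] Let $B$ be regular. For small $\varepsilon\ge0$, each entry of $F_\varepsilon(\cdot\,;B)$ has a constant number of positive zeros. They are simple and continuous in $\varepsilon$, and the signs on the intervals they delimit do not change.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The direct sum vanishes on blockwise constant vectors and is negative definite on their orthogonal complement. The second term vanishes on that complement and acts as $\varepsilon Q$ on blockwise constant vectors. Hence $L\in\E$ and
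\[
r(\gamma L)=\bigoplus_ir(\gamma B_i)+\bigl(r(\varepsilon\gamma Q)-\I\bigr)\otimes\Pi_n .
\]

(ii) The function $g$ is positive and continuous on $[0,\infty)$ with limit $1/q$, so $g\ge g_0>0$. Thus $F_\varepsilon\ge r(\gamma B)-\Pi_n+g_0\Pi_n>0$ for $\gamma\ge\Gamma$, with $\Gamma$ independent of $\varepsilon$. On $[0,\Gamma]$ consider the diagonal entries, and the off-diagonal entries divided by $\gamma$. They are analytic in $(\gamma,\varepsilon)$. For $\varepsilon=0$ they have only simple zeros and do not vanish at $0$ or $\Gamma$. The implicit function theorem gives the claim.
\end{proof}

\begin{lemma}[Safe generators]\label{lem:safe}
Every $\C_p$, $p\ge1$, contains a safe generator $Q_p$.
\end{lemma}

\begin{proof}
For $Q_1=\Pi_2-\I$ the entries of $r(\gamma Q_1)$ are $(1\pm r(-\gamma))/2>0$. Given $Q_p$, define $Q_{p+1}$ by \eqref{eq:couple} with $Q=Q_1$ and $B_1=B_2=Q_p$. This matrix is translation-invariant on $\mathbb Z_2\times\mathbb Z_2^p$. For small $\varepsilon$ its off-diagonal entries are positive, and it is safe by Lemma~\ref{lem:couple}.
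\end{proof}

We use three standard facts, see \cite{BCR}. A set defined from polynomial inequalities by Boolean operations and real quantifiers is semialgebraic. Given finitely many semialgebraic functions on a semialgebraic set, that set is a finite union of $C^1$ manifolds on each of which the functions are $C^1$. A relatively closed semialgebraic set of codimension at least two does not disconnect a connected open subset of $\mathbb R^m$.

\begin{lemma}[Multiple zeros]\label{lem:dim}
Let $r$ have degree $d$ and let $m-1>8d$. For $j=1,2$ let $X_j$ be the set of $B\in\C_p$ for which there are at least $j$ distinct steps $\gamma>0$, each a multiple zero of some entry of $r(\gamma B)$. Then $\dim X_j\le m-j$. In particular regular matrices are dense in $\C_p$.
\end{lemma}

\begin{proof}
The sets $X_j$ are semialgebraic. So are the least and the greatest multiple zero, $\gamma_1$ and $\gamma_2$, as functions on them. Split $X_j$ into finitely many $C^1$ manifolds $\Sigma$ on which each $\gamma_i$ is $C^1$ and is a multiple zero of a fixed entry $f_{x_i}$. Differentiate $f_{x_i}(\gamma_i(\lambda),\lambda)=0$ along $\Sigma$. Since $\partial_\gamma f_{x_i}=0$ there, \eqref{eq:entry} shows that
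\[
\bm\nu_i=\bigl(\chi(x_i)\,r'(\gamma_i\lambda_\chi)\bigr)_{\chi\ne1}
\]
is normal to $\Sigma$.

If $\dim\Sigma=m$, then $\bm\nu_1=0$. Since $r'$ has at most $2d$ zeros, the coordinates of each $\lambda\in\Sigma$ take at most $2d<m$ distinct values. This is impossible on an open set.

Let $j=2$ and $\dim\Sigma=m-1$. Then $\gamma_1<\gamma_2$, and $\bm\nu_1,\bm\nu_2$ are linearly dependent. So at each $\lambda\in\Sigma$ there is $(c_1,c_2)\ne(0,0)$ such that every coordinate $\lambda_\chi$ is a zero of one of the two functions
\[
c_1r'(\gamma_1z)\pm c_2r'(\gamma_2z).
\]
Neither vanishes identically. This is clear if $c_1c_2=0$. Otherwise the two terms have different sets of poles, because the poles of $r'$ form a nonempty finite set not containing $0$. Each function has degree at most $4d$, so the coordinates of $\lambda$ take at most $8d$ values. Thus $\Sigma$ lies in a finite union of linear subspaces of dimension at most $8d<m-1$, a contradiction.
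\end{proof}

From now on put $\gamma_\circ=0$ in case (a) and $\gamma_\circ=1$ in case (b).

\begin{lemma}[One narrow range of bad steps]\label{lem:narrow}
There are $p\ge2$ and $\gamma_*>\gamma_\circ$ with the following property. For every neighbourhood $V$ of $\gamma_*$ there is a regular $B\in\C_p$ for which
\[
H=\{\gamma>\gamma_\circ:\ r(\gamma B)\not\ge0\}
\]
is a nonempty subset of $V$. Moreover $B$ has positive off-diagonal entries in case (a), and $r(B)>0$ in case (b).
\end{lemma}

\begin{proof}
Let $\Omega\subset\C_p$ be the open semialgebraic set defined by the condition in the last sentence. In case (a) it is convex. In case (b), $r$ is an increasing homeomorphism of $(-\infty,0)$ onto $(0,1)$, so $B\mapsto r(B)$ carries $\Omega$ homeomorphically onto a convex set. In both cases $\Omega$ is connected.

For $B\in\Omega$ let $Z(B)=\{\gamma>\gamma_\circ:\ r(\gamma B)\not>0\}$. The matrix $r(\gamma B)$ is positive for $\gamma$ just above $\gamma_\circ$ and for large $\gamma$, locally uniformly in $B\in\Omega$. By compactness of the remaining range,
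\begin{equation}\label{eq:usc}
\text{an open set containing $Z(B)$ contains $Z(B')$ for all $B'$ near $B$.}
\end{equation}
Let $\mathcal U=\{B\in\Omega:\ r(\gamma B)\ge0\text{ for all }\gamma>\gamma_\circ\}$. This set is semialgebraic and closed in $\Omega$. By Lemma~\ref{lem:safe} and \eqref{eq:usc}, $Q_p$ is an interior point.

We claim that $\mathcal U\ne\Omega$ for all large $p$. In case (a) choose $x_0<0$ and $k\ge0$ with $r^{(k)}(x_0)<0$, and set $B=\tau\Delta_k+x_0(\I-\Pi_n)\in\Omega$. Then
\[
r(B)=r(x_0\I+\tau\Delta_k)+\bigl(1-r(x_0)\bigr)\Pi_n .
\]
For two vertices differing exactly in the first $k$ coordinates, the first term has the entry $r^{(k)}(x_0)\tau^k+O(\tau^{k+1})$, which does not depend on $p$. Fix $\tau>0$ so that this is negative. The second term is $O(2^{-p})$, so $B\notin\mathcal U$ for large $p$. In case (b) take $L\in\C_p$ from Appendix~\ref{app:rigid}, and define $B\in\Omega$ by $r(B)=(1-\delta)r(L)+\delta\Pi_n$. As $\delta\downarrow0$ we have $B\to L$, so $B\notin\mathcal U$ for small $\delta$.

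Fix such a $p$, large enough for Lemma~\ref{lem:dim}. The boundary of $\mathcal U$ in $\Omega$ disconnects $\Omega$, so its dimension is at least $m-1$. It therefore contains a point $B_*\notin X_2$. The set $Z(B_*)$ is nonempty, since otherwise $B_*$ would be interior by \eqref{eq:usc}. Each of its elements is a zero of an entry that is nonnegative nearby, hence a multiple zero. Therefore $Z(B_*)$ is a single point $\gamma_*$. The open set $\Omega\setminus\mathcal U$ contains regular matrices arbitrarily close to $B_*$, and \eqref{eq:usc} finishes the proof.
\end{proof}

We now realize a pattern $S$. In case (b) we take $K=(1+\gamma_*)/2$. If $S=(0,\infty)$, use $Q_1$. Otherwise we attach finitely many blocks to each gap and then couple them.

\emph{Step 1: a gap $(\alpha,\beta)$ with $\alpha>0$.} Take $B$ and $H$ from Lemma~\ref{lem:narrow}, and put $a=\inf H$, $b=\sup H$. Choose $V$ so small that $a>\gamma_\circ$ and $(b/a)^2<\beta/\alpha$, and in case (b) also $b>K$. By regularity, $a$ and $b$ are the least and the greatest zero above $\gamma_\circ$ of the entries of $r(\gamma B)$. Put $t_-=\alpha/a$ and $t_+=\beta/b$.

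The block $B/t$ is bad at the steps $tH$. In case (b) it may also be bad on part of $(0,t)$. Since $t_+\le Ks/b<s$, that part lies in the gap $(0,s)$ for all $t$ below or near $t_+$, and can be ignored.

For $t\in(t_-,t_+)$ the closure of $tH$ lies in $(\alpha,\beta)$. These open sets cover $(\alpha,\beta)$. Indeed, their union contains $(\alpha h/a,\beta h/b)$ for every $h\in H$, we may let $h$ tend to $a$ or to $b$, and $\alpha b/a<\beta a/b$.

Choose $\eta>0$ so small that each entry of $r(\gamma B/t_-)$ vanishing at $\alpha$ is negative on $(\alpha,\alpha+2\eta]$, and each entry of $r(\gamma B/t_+)$ vanishing at $\beta$ is negative on $[\beta-2\eta,\beta)$. Keep the two \emph{end blocks} $B/t_\pm$. Keep also finitely many \emph{inner blocks} $B/t$, $t_-<t<t_+$, whose sets $tH$ cover $[\alpha+\eta,\beta-\eta]$.

\emph{Step 2: the gap $(0,s)$, if present.} Some matrix in $\C_p$ has a negative off-diagonal entry: take $x\ne0$ and $\chi\ne1$ with $\chi(x)=1$, and make $\lambda_\chi$ very negative. By Lemma~\ref{lem:dim} there is a regular such matrix $B'$. Its set $H'$ of bad steps is bounded and contains all small steps. Put $t_+=s/\sup H'$. The sets $tH'$ with $0<t<t_+$ cover $(0,s)$.

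Keep the end block $B'/t_+$. For small $\eta$, one of its entries is negative on $(0,2\eta]$, and each entry vanishing at $s$ is negative on $[s-2\eta,s)$. Keep also finitely many inner blocks $B'/t$, $t<t_+$, whose bad sets cover $[\eta,s-\eta]$.

\emph{Step 3: coupling.} Repeat an inner block until the total number $q$ of blocks is a power of two. Fix a safe $Q$ of size $q$ and form \eqref{eq:couple}. By Lemma~\ref{lem:couple}(i), a step is bad for $L$ if and only if some $F_\varepsilon(\gamma;B_i)$ has a negative entry. By Lemma~\ref{lem:couple}(ii), for small $\varepsilon$ the bad sets of the inner blocks still avoid $S$ and still cover the compact intervals chosen above.

The end blocks need a small correction. We have
\[
F_\varepsilon(\gamma;B/t)=F_{\varepsilon t}(\gamma/t;B).
\]
So the endpoint $ta$ moves to $t\,a(\varepsilon t)$, where $a(\varepsilon)$ is the least zero above $\gamma_\circ$ of the entries of $F_\varepsilon(\cdot\,;B)$. This function is continuous and $a(0)=a$. By the intermediate value theorem there is $t_-(\varepsilon)$, tending to $t_-$ as $\varepsilon\to0$, for which the endpoint is exactly $\alpha$. Correct every right endpoint in the same way. These corrections are independent, because each diagonal block of $r(\gamma L)$ depends only on its own $B_i$.

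For small $\varepsilon$ the corrected end blocks are good on $S$. They are bad on the remaining intervals $(\alpha,\alpha+\eta]$, $[\beta-\eta,\beta)$, $(0,\eta]$ and $[s-\eta,s)$. Hence $W_r(L)=S$. If $\inf S=0$, Step 2 is absent and all blocks have positive off-diagonal entries. For small $\varepsilon$ so does $L$. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

The entries of $e^{tL}$ are entire in $t$ and positive for large $t$, so $W_{\exp}(L)$ is a pattern. It is closed under addition by the semigroup law.

For the converse, if $\inf S=0$ then $S=(0,\infty)$, and any Markov generator in $\E$ will do. Otherwise let $s=\inf S>0$ and choose $T$ with $[T,\infty)\subset S$. Fix $0<\delta\le\min\{\frac12,\frac\eta{4T}\}$ and put
\[
U=\bigcup_{a\in S}\bigl((1-\delta)a,(1+\delta)a\bigr).
\]
This set is closed under addition, and each of its points is within $\eta/2$ of $S$.

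\emph{A discrete clock.} Let $\omega$ be large and $N=\lceil\omega T\rceil$. For integers $k\ge0$ put $\phi(k)=2$ if $k/\omega\in U\cup\{0\}$, and $\phi(k)=1$ otherwise. Take $n=2N+1$ basis vectors $\bm a_k,\bm b_k$ $(0\le k<N)$ and $\bm c$, and write $\bm a_k=\bm b_k=\bm c$ for $k\ge N$. Define $M$ by the case $j=1$ of
\[
M^j\bm a_k=\bm a_{k+j},\qquad
M^j\bm b_k=\frac{\phi(k)}{\phi(k+j)}\,\bm b_{k+j}+\Bigl(1-\frac{\phi(k)}{\phi(k+j)}\Bigr)\bm a_{k+j}.
\]
These formulas then hold for all $j\ge0$, and they give three properties.
\begin{enumerate}
\item[(i)] Every $M^j$ has unit column sums and entries at least $-1$, and $M^j\bm1\ge0$.
\item[(ii)] If $j/\omega\in U$, then $\phi(k+j)\ge\phi(k)$ for all $k$, so $M^j\ge0$.
\item[(iii)] If $j\ge1$ and $j/\omega\notin U$, then $j<N$. The $(\bm a_j,\bm b_0)$ entry is $-1$ in $M^j$ and $0$ in every other power of $M$.
\end{enumerate}

\emph{The generator.} Put $\varepsilon=1/\omega$ and $L=\omega(M-\I)+\varepsilon(\Pi_n-\I)$. Then $\bm1^\top L=0$. The matrix $M$ is nilpotent on vectors with zero sum, so all eigenvalues of $L$ there equal $-\omega-\varepsilon$. Since $\Pi_ne^{tL}=\Pi_n$, Duhamel's formula gives
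\begin{equation}\label{eq:duhamel}
e^{tL}=e^{-\varepsilon t}P_t+\varepsilon\int_0^te^{-\varepsilon u}P_u\Pi_n\,du,\qquad
P_t=\sum_{j\ge0}e^{-\omega t}\frac{(\omega t)^j}{j!}M^j .
\end{equation}
By (i), $P_u\Pi_n$ is column-stochastic with entries at least $e^{-\omega u}/n$. So the entries of the integral term are at most $t/\omega$, and for $t\ge s$ they are at least $c\,\omega^{-3}$. Here and below $c>0$ is independent of $t$ and of large $\omega$.

Let $t\in S$. By (i), (ii) and the Chernoff bound for the Poisson distribution, the entries of $P_t$ are at least $-2e^{-\delta^2\omega s/3}$. For large $\omega$, all entries of $e^{tL}$ therefore exceed $c\,\omega^{-3}/2$ for all $t\in S$. Letting $t\to\infty$ gives $\bm p^\infty>0$, so $L\in\E$.

Let $t>0$ and $\operatorname{dist}(t,S)\ge\eta$, so that $t<T$. Put $j=\lceil\omega t\rceil$. If $\omega>2/\eta$, then $j/\omega\notin U$. By (iii) and Stirling's formula, the $(\bm a_j,\bm b_0)$ entry of \eqref{eq:duhamel} is at most
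\[
-c\min\{\omega t,(\omega T)^{-1/2}\}+t/\omega .
\]
For large $\omega$ this is negative for all $t\in(0,T)$. \qed

\subsection{Proof of Theorem~\ref{thm:tri}}\label{app:tri}

For every $L\in\E$, partial fractions give
\begin{equation}\label{eq:imag}
r_{02}(\gamma L)=-\frac2\gamma\operatorname{Im}(\zeta\I-L)^{-1},\qquad\zeta=\frac{1+\ii}\gamma .
\end{equation}

Now let $L$ be tridiagonal as in the theorem, and let $\sigma$ be any point of the open first quadrant. For a set $J$ of indices let $L_J$ be the corresponding principal submatrix. Its eigenvalues $\mu$ are real and nonpositive, because $L$ is diagonally similar to a negative semidefinite matrix. Put
\[
\psi(J)=\sum_{\mu\in\operatorname{spec}L_J}\arg(\sigma-\mu),\qquad\psi(\emptyset)=0,
\]
with eigenvalues counted by multiplicity. This is an argument of $\det(\sigma\I-L_J)$. The function $\mu\mapsto\arg(\sigma-\mu)$ is increasing on $(-\infty,0]$ with values in $(0,\pi/2)$. By Cauchy interlacing, removing one index from $J$ lowers $\psi$ by an amount between the smallest and the largest term of the sum. That amount lies in $(0,\pi/2)$.

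For $i\le j$ let $J_{ij}=\{1,\dots,n\}\setminus\{i,\dots,j\}$. By Cramer's rule, the entries $(i,j)$ and $(j,i)$ of $(\sigma\I-L)^{-1}$ are positive multiples of $\det(\sigma\I-L_{J_{ij}})/\det(\sigma\I-L)$. They are therefore positive multiples of $e^{-\ii\Theta_{ij}}$, where
\[
\Theta_{ij}=\psi(\{1,\dots,n\})-\psi(J_{ij}),\qquad0<\Theta_{ij}\le\Theta_{1n}.
\]
If $\Theta_{1n}\le\pi$, all $\sin\Theta_{ij}$ are nonnegative. The sequence $0,\Theta_{11},\Theta_{12},\dots,\Theta_{1n}$ increases by less than $\pi/2$ at each step. So if $\Theta_{1n}>\pi$, some $\Theta_{1j}$ lies in $(\pi,3\pi/2)$. Hence
\begin{equation}\label{eq:lag}
-\operatorname{Im}(\sigma\I-L)^{-1}\ge0
\quad\Longleftrightarrow\quad
\Theta_{1n}=\sum_{\mu\in\operatorname{spec}L}\arg(\sigma-\mu)\le\pi .
\end{equation}
For $\sigma=\zeta$ the eigenvalue $0$ contributes $\pi/4$, and $-\lambda_j$ contributes $\arctan\frac1{1+\gamma\lambda_j}$. This proves \eqref{eq:phase}. Its left-hand side decreases strictly from $(n-1)\pi/4$ to $0$, which gives the remaining statements. \qed

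\subsection{Proof of Proposition~\ref{prop:trap}}\label{app:trap}

With $\zeta$ as in \eqref{eq:imag}, put $\sigma=\zeta+\zeta/(\zeta+\delta)$, which lies in the open first quadrant. Let $G=(\sigma\I-D)^{-1}$. Block elimination in \eqref{eq:trap} gives
\[
(\zeta\I-L_\delta)^{-1}=
\begin{pmatrix}
G&\delta(\zeta+\delta)^{-1}G\\
(\zeta+\delta)^{-1}G&(\zeta+\delta)^{-1}\I+\delta(\zeta+\delta)^{-2}G
\end{pmatrix}.
\]
We apply Appendix~\ref{app:tri} to $D$, whose $80$ eigenvalues lie in $[-4,0]$, and let $\delta\to0$.

For $\gamma=\delta^{-1/2}$ we have $\sigma\to1$, so the phases $\Theta_{ij}$ of $G$ are positive and tend to zero. Also $0<\arg(\zeta+\delta)<\pi/4$. Every entry of the resolvent is then a sum of one or two terms with argument in $(-\pi,0)$. By \eqref{eq:imag}, $r_{02}(\gamma L_\delta)>0$.

For $\gamma=\delta^{-1}$ we have $\sigma\to(3+\ii)/5$. The total phase of $G$ then has a limit of at least $80\arctan\frac1{23}>\pi$. By \eqref{eq:lag}, the upper left block of $r_{02}(\gamma L_\delta)$ has a negative entry. \qed

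\end{document}
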